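\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}
\usepackage[shortlabels]{enumitem}

\newcommand\Rset{\mathbb{R}}
\newcommand\esp{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\rmd{\mathrm{d}}
\newcommand\ind[1]{\mathbf{1}\{#1\}}
\newcommand\Fb{\overline{F}}
\newcommand\cF{\mathcal{F}}
\newcommand\cE{\mathcal{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cP{\mathcal{P}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Implicit bias of mini-batch SGD with infinite variance\\ in diagonal linear networks}
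\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which minimizer is selected by mini-batch stochastic gradient descent in an overparametrized regression with infinite variance. The model is a two-layer diagonal linear network with bounded covariates. The noise $\epsilon$ is regularly varying with index $\alpha\in(1,2)$ and satisfies a density bound. Suppose that the learning rates $\gamma_i$ decrease to zero, that the batch sizes $b_i$ satisfy $\sum_i b_i\pr(|\epsilon|>b_i/\gamma_i)=\infty$, and that an explicit linear program has a unique solution. Call a run stable if the learning rate times the squared norm of the iterate tends to zero. We prove that on stable runs the regression coefficients converge in probability to the solution of the program. Its costs depend on $\alpha$ and on the skewness of the noise, and they can be negative precisely when $\alpha<3/2$. The selected minimizer can be the sharpest one, whereas light-tailed label noise is known to favour the flattest. A second series decides, up to a boundary case, whether a run that enters the schedule late is stable with probability close to one or with probability zero (for a nonzero solution). For positive covariates, it shows that growing batches cannot replace a decaying learning rate in this regime. Finally, for regularly varying schedules for which the first series diverges polynomially, we obtain on stable runs an $\alpha$-stable limit law carried by the selected support.
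\end{abstract}

\section{Introduction}\label{sec:intro}

When a model has more parameters than the data can identify, the objective has a continuum of minimizers and the training algorithm decides which one is returned. This choice is called the implicit bias of the algorithm. It is also a principal reason for the interest in heavy tails in stochastic gradient descent (SGD). Following \cite{SSG}, gradient noise with infinite variance has often been credited with driving the iterates towards flat minima.

Three questions arise for a given sequence of learning rates $\{\gamma_i\}$ and batch sizes $\{b_i\}$: a) which minimizer is selected; b) for which schedules the selection takes place; c) at what rate, and with what limit law, the iterates approach that minimizer.

For light tails, much is known about a). Label noise produces a slow drift along the set of minimizers which decreases the trace of the Hessian (\cite{BGVV,DML,LWA,SSP}). The standard model in which this drift can be followed to its end is the diagonal linear network (\cite{Wood,HWLM}). There, \cite{LWA} obtain the flattest minimizer, which solves a weighted $\ell^1$ problem, by letting first the learning rate tend to zero and then the rescaled time tend to infinity. They deduce the recovery of an $s$-sparse vector in dimension $k$ from $O(s\log k)$ data points. The work closest to ours is \cite{PRF}, where a Brownian model of the same algorithm is shown to solve a weighted Lasso. In a different model, anisotropic label noise with finite variance can favour sharp minimizers (\cite{XBCZ}).

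For infinite variance, the limit theory deals with a unique minimizer (\cite{WGZSE,BMY,BGY,LLWW}), and the theory of metastability with transitions between isolated minima (\cite{SSG,WR}). Our starting point is the paper of G\l owacki, Kulik and Soulier \cite{GKS}, who allow time-dependent batch sizes. Their rates depend on the schedule through $\gamma_i/b_i$ only, and a constant learning rate is admissible. For $\gamma_i=i^{-\rho}$ and $b_i=i^r$, their averaging theorem requires $\alpha\rho+(\alpha-1)r>1$, which makes the series
\begin{equation}\label{eq:series}
 \sum_i\lambda_i\;,\qquad \lambda_i=b_i\,\pr(|\epsilon|>b_i/\gamma_i)\;,
\end{equation}
converge. We study what happens when it diverges. The algorithm then makes infinitely many jumps of order one, and in an overparametrized model these jumps choose the limit.

We answer a), b) and c) for the discrete, unclipped algorithm on a diagonal linear network, with an arbitrary bounded design and regularly varying noise that satisfies a density bound. For a), assume that $\gamma_i\to0$ and that \eqref{eq:series} diverges. On the event that the run is stable, the coefficients converge in probability to the minimizer which has the smallest value of $\sum_l\esp[\varpi(X_l)]\beta_l$, provided that there is exactly one (Theorem~\ref{th:selection}). Here
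\begin{equation}\label{eq:varpi}
 \varpi(x)=\frac{\pi}{|\sin\pi\alpha|}
 \Big\{(p_++p_-\cos\pi\alpha)\,x_+^\alpha+(p_-+p_+\cos\pi\alpha)\,x_-^\alpha\Big\}\;,
\end{equation}
and $p_\pm$ are the weights of the two tails of the noise. The trace of the Hessian would correspond to $\varpi(x)=x^2$. For every $\alpha\in(1,2)$ there are designs on which symmetric noise selects the sharpest minimizer. For $\alpha<3/2$ skewed noise can change the sign of $\varpi$, so that the penalty becomes a reward. Sparse recovery on stable runs can then fail even with a number of data points proportional to the dimension (Section~\ref{sec:consequences}).

For b), stability is governed by the series $\sum_i\lambda_i\gamma_i^q$ with $q$ near $\alpha/2$ (Theorem~\ref{th:stability}). For positive covariates, two schedules which give each observation a weight $\gamma_i/b_i$ of the same order can therefore behave in opposite ways. One selects a minimizer with high probability and the other does not approach the set of minimizers. For c), under regularly varying schedules with $\rho>0$ and $\alpha\rho+(\alpha-1)r<1$, we recover on stable runs the rate of \cite{GKS} and a limit law of the same type, carried by the selected support (Theorem~\ref{th:limit}). We do not treat ties in the linear program, nor deeper networks.

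The proofs use logarithmic coordinates, as do \cite{Wood,PRF} and, in discrete time, \cite{EPGF}. The idea that a second order correction in these coordinates acts as a penalty is that of \cite{PRF}. The difficulty here is that a single infinite run contains arbitrarily large jumps, while the gradient is not globally Lipschitz and the objective need not be coercive. We first prove a law of large numbers for the quantities that gradient flow would conserve. It confines the iterates to a region where the objective is coercive. On that region an exponential of a truncated entropy satisfies a geometric drift inequality.

Section~\ref{sec:prel} contains the model and the estimates for one mini-batch. Sections~\ref{sec:selection}, \ref{sec:stability} and~\ref{sec:limit} treat a), b) and c). Section~\ref{sec:consequences} discusses flatness and sparse recovery. Three lemmas are proved in the appendix.

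\section{Preliminaries}\label{sec:prel}

Squares, logarithms, quotients and inequalities of vectors are understood coordinatewise, and $\odot$ is the coordinatewise product. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. The index $i$ refers to iterations, $j$ to observations and $l$ to coordinates. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The algorithm}

Let $\xi_j=(X_j,Y_j)$, $j\ge1$, be independent copies of $\xi=(X,Y)$, where
\[
 Y=\ip{X}{\beta^\circ}+\epsilon\;,\qquad \beta^\circ\in[0,\infty)^d\;.
\]
The regression coefficient is parametrized as $\beta=\theta^2$, $\theta\in\Rset^d$, and the loss is $\psi(\theta;\xi)=\frac14(\ip{X}{\theta^2}-Y)^2$. Let $\Omega_1,\Omega_2,\dots$ be consecutive blocks of integers with $|\Omega_i|=b_i$. Mini-batch SGD is the recursion
\begin{equation}\label{eq:sgd}
 \theta_i=\theta_{i-1}-\frac{\gamma_i}{b_i}\sum_{j\in\Omega_i}\nabla\psi(\theta_{i-1};\xi_j)
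 =\theta_{i-1}\odot(1+a_i+Z_i)\;,
\end{equation}
where $\beta_i=\theta_i^2$ and
\[
 a_i=-\frac{\gamma_i}{b_i}\sum_{j\in\Omega_i}\ip{X_j}{\beta_{i-1}-\beta^\circ}X_j\;,\qquad
 Z_i=\frac{\gamma_i}{b_i}\sum_{j\in\Omega_i}\epsilon_jX_j\;.
\]
We set $B_i=|\beta_i|_1$ and let $\cF_i$ be generated by the first $i$ batches. The next two assumptions are in force throughout the paper.

\begin{assumption}[Data]\label{ass:data}
The vector $X$ is bounded. The noise $\epsilon$ is centered and independent of $X$. The function $\Fb(x)=\pr(|\epsilon|>x)$ is regularly varying with index $-\alpha$, $\alpha\in(1,2)$, and $\pr(\pm\epsilon>x)/\Fb(x)\to p_\pm$. The noise has a density bounded by $C\Fb(|x|)/(1+|x|)$.
\end{assumption}

\begin{assumption}[Schedule]\label{ass:schedule}
The sequence $\{\gamma_i\}$ is positive and non-increasing, and $t_i=b_i/\gamma_i\to\infty$. The initial value $\theta_0$ is deterministic and has no zero coordinate.
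\end{assumption}

The density bound holds for Student, centered Pareto and stable laws. A condition of this kind is needed because a coordinate which hits zero stays there. Under our assumptions this has probability zero: given the past and the covariates, each coordinate of $1+a_i+Z_i$ either has a density or equals one.

Let $\Sigma=\esp[XX^\top]$ and let $\Pi$ be the orthogonal projection on $\ker\Sigma$. The excess risk and its set of minimizers are
\[
 R(\beta)=(\beta-\beta^\circ)^\top\Sigma(\beta-\beta^\circ)\;,\qquad
 \cP=\{\beta\ge0:\Sigma\beta=\Sigma\beta^\circ\}\;.
\]
Write $R_i=R(\beta_i)$. Since $X$ is bounded and lies almost surely in the range of $\Sigma$,
\begin{equation}\label{eq:a}
 \Pi a_i=0\;,\qquad \|a_i\|^2\le C\gamma_i^2R_{i-1}\;,\qquad
 \esp[a_i\mid\cF_{i-1}]=-\gamma_i\Sigma(\beta_{i-1}-\beta^\circ)\;.
\end{equation}

\begin{example}\label{ex:label}
If $X$ is uniform on $m<d$ training inputs, then \eqref{eq:sgd} is SGD with label noise on a finite data set and $\cP$ is the set of nonnegative interpolators. Signed coefficients are covered by taking $X=(x,-x)$ and $\beta=(\beta^+,\beta^-)$, so that the predictor is $\ip{x}{\beta^+-\beta^-}$.
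\end{example}

\subsection{The clock and the linear program}

As in \eqref{eq:series}, let $\lambda_i=b_i\Fb(t_i)$, and put $\Lambda_N=\sum_{i\le N}\lambda_i$. Note that $\lambda_i/\gamma_i=t_i\Fb(t_i)\to0$. The exponent measure of $\epsilon$ is
\[
 \nu(\rmd z)=\alpha\big(p_+\ind{z>0}+p_-\ind{z<0}\big)|z|^{-\alpha-1}\rmd z\;.
\]
The function \eqref{eq:varpi} has the representation
\begin{equation}\label{eq:varpi-int}
 \varpi(x)=\int\big(xz-\log|1+xz|\big)\,\nu(\rmd z)\;.
\end{equation}
This follows by homogeneity from two integrations by parts:
\begin{align*}
 \alpha\int_0^\infty\frac{z-\log(1+z)}{z^{\alpha+1}}\,\rmd z&=\int_0^\infty\frac{z^{1-\alpha}}{1+z}\,\rmd z=\frac{\pi}{\sin\pi(2-\alpha)}\;,\\
 \alpha\int_0^\infty\frac{-z-\log|1-z|}{z^{\alpha+1}}\,\rmd z&=\mathrm{p.v.}\!\int_0^\infty\frac{z^{1-\alpha}}{1-z}\,\rmd z=\pi\cot\pi(2-\alpha)\;.
\end{align*}
Define $\omega\in\Rset^d$ by $\omega_l=\esp[\varpi(X_l)]$, where $X_l$ is the $l$th coordinate of $X$.

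\begin{assumption}[Linear program]\label{ass:lp}
The function $\beta\mapsto\ip{\omega}{\beta}$ has a unique minimizer $\beta^*$ on $\cP$.
\end{assumption}

This assumption will be invoked explicitly. When it holds, we may and do take $\beta^\circ=\beta^*$, which does not change the model. We then let $S$ be the support of $\beta^*$ and
\[
 \cC=\{v\in\ker\Sigma: v_l\ge0\text{ for all }l\notin S\}\;.
\]
This is the closed cone of feasible directions at $\beta^*$. By uniqueness $\ip{\omega}{v}>0$ on $\cC\setminus\{0\}$, so by compactness there is $\sigma>0$ with
\begin{equation}\label{eq:sigma}
 \ip{\omega}{v}\ge\sigma\|v\|\;,\qquad v\in\cC\;.
\end{equation}
For $s\in\Rset$ we define
\[
 \cA(s)=\big\{\beta\in(0,\infty)^d:\ip{v}{\log\beta}\le s\|v\|\text{ for all }v\in\cC\big\}\;.
\]

\subsection{One mini-batch}

We use the theorems of Karamata and Potter (\cite{BGT}) and two martingale inequalities. For martingale differences $\eta_i$ in $\Rset^d$ and $1\le p\le2$, the von Bahr--Esseen inequality \cite{vBE} gives $\esp\|\sum\eta_i\|^p\le C\sum\esp\|\eta_i\|^p$. For a real square integrable martingale with $M_0=0$ and predictable variation $\langle M\rangle$, the Dubins--Savage inequality \cite{DS} states that
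\begin{equation}\label{eq:DS}
 \pr\big(M_i\ge x+y\langle M\rangle_i\text{ for some }i\big)\le\frac1{1+xy}\;,\qquad x,y>0\;.
\end{equation}
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:batch}
Let $x_1,\dots,x_b$ be deterministic vectors of norm at most $K$, and $t\ge1$. Put $\zeta=t^{-1}\sum_{j\le b}\epsilon_jx_j$ and $\mu=b\Fb(t)$. The following hold uniformly in the $x_j$.
\begin{enumerate}[(i)]
\item For $1\le p<\alpha$, $\esp[\|\zeta\|^2\wedge\|\zeta\|^p]\le C\mu$.
\item If $t\to\infty$ and $\mu\to0$, then, uniformly over functions $f$ whose derivatives of orders $0$ to $3$ are bounded by a given constant,
\[
 \esp[f(\zeta)]-f(0)=\Fb(t)\sum_{j\le b}\int\big\{f(zx_j)-f(0)-z\ip{\nabla f(0)}{x_j}\big\}\nu(\rmd z)+o(\mu)\;.
\]
\item Let the $x_j$ be scalars, $b\le Kt$ and $t\to\infty$. Then eventually $\pr(|1+\zeta|\le\delta)\le C\mu\delta^{1/3}$ for all $\delta\le1/2$, and
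\[
 \esp[\log|1+\zeta|]=-\Fb(t)\sum_{j\le b}\varpi(x_j)+o(\mu)\;.
\]
\end{enumerate}
\end{lemma}

By \eqref{eq:a}, there is $c_0\in(0,1/4]$ such that $\|a_i\|\le1/2$ whenever $\gamma_{i-1}(1+B_{i-1})\le c_0$. On this event we split an iteration in two:
\[
 \widetilde\beta_i=\beta_{i-1}\odot(1+a_i)^2\;,\qquad
 \beta_i=\widetilde\beta_i\odot(1+Z_i')^2\;,\qquad Z_i'=\frac{Z_i}{1+a_i}\;.
\]
Put $\ell_i=\log|1+Z_i'|$ and $\mathcal G_i=\cF_{i-1}\vee\sigma(X_j,j\in\Omega_i)$. Given $\mathcal G_i$, the vector $Z'_i$ is centered and has the form considered in Lemma~\ref{lem:batch}, with $t=t_i$ and $\mu=\lambda_i$. Hence, for $1\le p<\alpha$, large $i$ and $c\le c_0$, we have on $\{\gamma_{i-1}(1+B_{i-1})\le c\}$
\begin{gather}
 \esp\Big[\|Z_i'\|^2\wedge\|Z_i'\|^p+\sum_l|1+Z'_{i,l}|^{-1/4}\ind{|1+Z'_{i,l}|\le\tfrac12}\;\Big|\;\mathcal G_i\Big]\le C\lambda_i\;,\label{eq:step1}\\
 \esp[\|\ell_i\|^2\mid\cF_{i-1}]\le C\lambda_i\;,\qquad
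 \big\|\esp[\ell_i\mid\cF_{i-1}]+\lambda_i\omega\big\|\le(Cc+o(1))\lambda_i\;.\label{eq:step2}
\end{gather}
For the last bound we used $\varpi(x/(1+a))=(1+a)^{-\alpha}\varpi(x)$ and $\|a_i\|\le Cc$. The constants $C$ do not depend on $c$, and the $o(1)$ is deterministic.

\section{Selection of the minimizer}\label{sec:selection}

The stability event is
\[
 \cE=\Big\{\lim_{N\to\infty}\gamma_NB_N=0\Big\}\;.
\]
The curvature of the loss at $\theta_N$ is at most $C(1+B_N)$. Thus, on $\cE$, a vanishing learning rate is eventually small compared with the inverse curvature. We say that $\beta_N\to\beta^*$ in probability on an event $E$ if $\pr(E\cap\{\|\beta_N-\beta^*\|>\delta\})\to0$ for every $\delta>0$.

\begin{theorem}\label{th:selection}
Let Assumptions~\ref{ass:data} and~\ref{ass:schedule} hold and let $\gamma_i\to0$. Suppose first that $\sum_i\lambda_i=\infty$.
\begin{enumerate}[(i)]
\item Almost surely on $\cE$, $\ \Lambda_N^{-1}\,\Pi\log\beta_N\to-2\Pi\omega$.
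\item Under Assumption~\ref{ass:lp}, $\beta_N\to\beta^*$ in probability on $\cE$.
\item If $\ip{\omega}{\cdot}$ is unbounded below on $\cP$, then $\liminf_N\Lambda_N^{-1}\log B_N>0$ almost surely on $\cE$.
\end{enumerate}
Suppose instead that $\sum_i\lambda_i<\infty$.
\begin{enumerate}[(i),start=4]
\item If $\cP$ contains a vector with positive coordinates, then almost surely on $\cE$ no point of $\cP$ with a zero coordinate is an accumulation point of $\{\beta_N\}$.
\end{enumerate}
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item The limit in (ii) depends on the noise only through $\alpha$ and $p_\pm$. It depends neither on the initial value nor on the schedule. The probability of $\cE$ is the subject of Section~\ref{sec:stability}.
\item The set $\cP$ may be unbounded and the vertex $\beta^*$ may be degenerate, as it is in sparse recovery. No incoherence condition is imposed on the design, and no regularity on $\{b_i\}$.
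\item If $\beta^*\ne0$, the convergence in (ii) is not almost sure. Indeed, for $l\in S$, Lemma~\ref{lem:batch}(ii) and the Borel--Cantelli lemma show that $|Z_{i,l}|>3$ infinitely often.
\end{enumerate}

Both parts of the proof use a truncated entropy. Let $\varphi(x)=x$ for $x\le1$ and $\varphi(x)=1+\log x$ for $x>1$. For $L>|\beta^\circ|_1$ put
\[
 V_L(\beta)=L\varphi(|\beta|_1/L)-|\beta^\circ|_1+\sum_{l:\beta^\circ_l>0}\beta^\circ_l\log(\beta^\circ_l/\beta_l)\;.
\]
For $|\beta|_1\le L$ this is the generalized Kullback--Leibler divergence, which does not depend on $L$ and vanishes only at $\beta^\circ$. For $|\beta|_1>L$, the log-sum inequality gives
\begin{equation}\label{eq:Vlower}
 V_L(\beta)\ge c_L+(L-|\beta^\circ|_1)\log(|\beta|_1/L)
\end{equation}
with $c_L>0$. In particular $V_L\ge0$, and $V_L(\beta)\to0$ if and only if $\beta\to\beta^\circ$.

\begin{proposition}\label{prop:lln}
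Let $\gamma_i\to0$ and $\delta>0$. There are $c,C,n_0$ with the following property. Let $n\ge n_0$, $x\ge1$ and $T_n=\inf\{i\ge n:\gamma_i(1+B_i)>c\}$. Given $\cF_n$, with probability at least $1-C/x$, all integers $i\in[n,T_n]$ satisfy
\[
 \big\|\Pi(\log\beta_i-\log\beta_n)+2(\Lambda_i-\Lambda_n)\Pi\omega\big\|
 \le\delta(\Lambda_i-\Lambda_n)+C\big(x+\gamma_n\|\log\beta_n\|\big)\;.
\]
\end{proposition}

\begin{proof}
We take $c\le c_0$ small. Until the last line, the constants $C$ do not depend on $c$. We may assume that $T_n>n$, and all processes are stopped at $T_n$.

We first bound $Q_i=\sum_{n<k\le i}\gamma_k^2R_{k-1}$. Let $U_i=\gamma_iV_{1/\gamma_i}(\beta_i)\ge0$, so that $U_n\le C(1+\gamma_n\|\log\beta_n\|)$. For $n<i\le T_n$ we have $\gamma_iB_{i-1}\le\gamma_{i-1}B_{i-1}\le1$, hence $\gamma_iV_{1/\gamma_i}(\beta_{i-1})\le U_{i-1}$. Therefore $U_i-U_{i-1}\le\Delta'_i+\Delta''_i$, where
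\[
 \Delta_i'=\gamma_i\big\{V_{1/\gamma_i}(\widetilde\beta_i)-V_{1/\gamma_i}(\beta_{i-1})\big\}\;,\qquad
 \Delta_i''=\gamma_i\big\{V_{1/\gamma_i}(\beta_i)-V_{1/\gamma_i}(\widetilde\beta_i)\big\}\;.
\]
Since $\gamma_i|\widetilde\beta_i|_1\le9c/4\le1$, the truncation is inactive in $\Delta'_i$, and
\[
 \Delta_i'=2\gamma_i\ip{\beta_{i-1}-\beta^\circ}{a_i}+O(c\|a_i\|^2)\;.
\]
For $c$ small, \eqref{eq:a} gives
\[
 \esp[\Delta'_i\mid\cF_{i-1}]\le-\gamma_i^2R_{i-1}\;,\qquad (\Delta_i')^2\le C\gamma_i^2R_{i-1}\;.
\]
Next, with $v=(\gamma_i\widetilde\beta_i)^{1/2}$ and $g(u)=\varphi(\|u\|^2)$,
\[
 \Delta_i''=g(v+v\odot Z_i')-g(v)-2\gamma_i\ip{\beta^\circ}{\ell_i}\;.
\]
The gradient of $g$ is bounded and Lipschitz, and $\|v\|\le\frac32\sqrt c$. So the increment of $g$ differs from its linear part, which is centered, by at most $C\sqrt c\,(\|Z_i'\|^2\wedge\|Z_i'\|)$. The increment is also bounded in absolute value by $C\log(1+\|Z_i'\|)$. By \eqref{eq:step1}, \eqref{eq:step2} and $\gamma_i\le c$,
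\[
 \esp[\Delta_i''\mid\cF_{i-1}]\le C\sqrt c\,\lambda_i\;,\qquad \esp[(\Delta_i'')^2\mid\cF_{i-1}]\le C\lambda_i\;.
\]
Let $M$ be the martingale part of $\sum(\Delta_i'+\Delta_i'')$. We have shown that
\[
 0\le U_i\le U_n-Q_i+C\sqrt c\,(\Lambda_i-\Lambda_n)+M_i\;,\qquad
 \langle M\rangle_i\le C(Q_i+\Lambda_i-\Lambda_n)\;.
\]
Apply \eqref{eq:DS} with $y=\sqrt c$. If $c$ is small, then outside an event of probability $(1+x\sqrt c)^{-1}$,
\begin{equation}\label{eq:Q}
 Q_i\le2(U_n+x)+C\sqrt c\,(\Lambda_i-\Lambda_n)\qquad\text{for all }i\le T_n\;.
\end{equation}

Since $\Pi a_i=0$,
\[
 \Pi(\log\beta_i-\log\beta_{i-1})=2\Pi\{\log(1+a_i)-a_i\}+2\Pi\ell_i\;.
\]
The first terms on the right add up to $O(Q_i)$. For the second ones, use \eqref{eq:step2}, and apply \eqref{eq:DS} with $y=\sqrt c$ to each coordinate of the martingale part and to its opposite. For $n$ large, outside an event of probability $2d(1+x\sqrt c)^{-1}$,
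\[
 \Big\|\sum_{n<k\le i}\ell_k+(\Lambda_i-\Lambda_n)\omega\Big\|\le Cx+C\sqrt c\,(\Lambda_i-\Lambda_n)\qquad\text{for all }i\le T_n\;.
\]
Together with \eqref{eq:Q}, this gives the claim once $c$ is small enough in terms of $\delta$.
\end{proof}

The next two lemmas are proved in the appendix. The first one describes the risk on the sets $\cA(s)$, and the second one turns this description into a drift inequality.

\begin{lemma}\label{lem:geometry}
Let Assumption~\ref{ass:lp} hold.
\begin{enumerate}[(i)]
\item For each $s$ there are $c_1,L_0>0$ such that $R(\beta)^{1/2}\ge c_1|\beta|_1$ for $\beta\in\cA(s)$ with $|\beta|_1\ge L_0$.
\item For each $s$ there is $\eta>0$ such that $\beta\in\cA(s)$ and $R(\beta)\le\eta$ imply $|\beta|_1\le1/\eta$ and $\beta_l\ge\eta$ for all $l\in S$.
\item For each $\delta>0$ there are $s\in\Rset$ and $\eta>0$ such that $\beta\in\cA(s)$ and $R(\beta)\le\eta$ imply $\|\beta-\beta^*\|\le\delta$.
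\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lyapunov}
Let Assumption~\ref{ass:lp} hold, $s\in\Rset$ and $0<q<\alpha/2$. There are positive constants $\kappa,L,c,C$ such that $W=\exp(\kappa V_L)$ satisfies $W(\beta)\ge c(1+|\beta|_1)^q$ and, for all large $i$,
\begin{equation}\label{eq:drift}
 \esp[W(\beta_i)\mid\cF_{i-1}]\le\big\{1-c\gamma_i(R_{i-1}\wedge1)\big\}W(\beta_{i-1})+C\lambda_i
\end{equation}
on the event $\{\beta_{i-1}\in\cA(s),\ \gamma_{i-1}(1+B_{i-1})\le c\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:selection}]
Fix $\delta>0$. On $\cE$, the stopping time $T_n$ of Proposition~\ref{prop:lln} is infinite for some $n\ge n_0$. Letting $x\to\infty$, we get
\begin{equation}\label{eq:sup}
 \sup_N\big\{\|\Pi\log\beta_N+2\Lambda_N\Pi\omega\|-\delta\Lambda_N\big\}<\infty\qquad\text{a.s. on }\cE\;.
\end{equation}
This proves (i). In case (iii), the polyhedron $\cP$ has a recession direction $v\ge0$, $\Sigma v=0$, with $\ip{\omega}{v}<0$. Then $|v|_1\log B_N\ge\ip{v}{\log\beta_N}\sim2|\ip{\omega}{v}|\Lambda_N$.

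In case (iv), \eqref{eq:sup} shows that $\Pi\log\beta_N$ is bounded. Let $\beta'\in\cP$ be positive and let $\bar\beta\in\cP$ have a zero coordinate. Then $v=\beta'-\bar\beta\in\ker\Sigma$, and $\ip{v}{\log\beta}\to-\infty$ as $\beta\to\bar\beta$. So $\bar\beta$ is not an accumulation point.

It remains to prove (ii). Take $W$ and $c$ from Lemma~\ref{lem:lyapunov} with $s=0$ and $q=1/2$, and let
\[
 T_n'=\inf\{i\ge n:\gamma_i(1+B_i)>c\ \text{ or }\ \beta_i\notin\cA(-\sigma\Lambda_i)\}\;.
\]
By (i) and \eqref{eq:sigma}, the increasing events $\{T_n'=\infty\}$ cover $\cE$ up to a null set. Fix a large $n$ and put
\[
 z_i=\esp\big[(W(\beta_i)-1)\ind{T_n'>i}\mid\cF_n\big]\;.
\]
These numbers are nonnegative, and finite by \eqref{eq:drift}. Let $\delta>0$. Since $\Lambda_i\to\infty$, Lemma~\ref{lem:geometry}(iii) gives $\eta\in(0,1]$ such that, for large $i$ and on $\{T'_n>i-1\}$, either $W(\beta_{i-1})\le1+\delta$ or $R_{i-1}\ge\eta$. Using \eqref{eq:drift} in each of the two cases, we obtain
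\[
 z_i\le(1-c\eta\gamma_i)z_{i-1}+\gamma_i\big(c\eta\delta+C\lambda_i/\gamma_i\big)\;.
\]
Now $\lambda_i/\gamma_i\to0$, which also forces $\sum\gamma_i=\infty$. Hence $\limsup z_i\le\delta$, and so $z_i\to0$. Since $W-1$ is bounded away from zero outside any neighbourhood of $\beta^*$, it follows that $\beta_N\to\beta^*$ in probability on $\{T_n'=\infty\}$. Let $n\to\infty$.
\end{proof}

\section{Stability and the role of batching}\label{sec:stability}

Let $\cE^{(n)}$ be the stability event for the algorithm which starts at $\theta_0$ and uses the shifted schedule $\{(\gamma_{n+i},b_{n+i})\}_{i\ge1}$.

\begin{theorem}\label{th:stability}
Let Assumptions~\ref{ass:data} and~\ref{ass:schedule} hold.
\begin{enumerate}[(i)]
\item Let Assumption~\ref{ass:lp} hold and $\gamma_i\to0$. If $\sum_i\lambda_i\gamma_i^q<\infty$ for some $q\in(0,\alpha/2)$, then $\pr(\cE^{(n)})\to1$ as $n\to\infty$.
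\item Let Assumption~\ref{ass:lp} hold with $\beta^*\ne0$, and $\gamma_i\to0$. If $\sum_i\lambda_i\gamma_i^q=\infty$ for some $q>\alpha/2$, then $\pr(\cE)=0$.
\item Let all coordinates of $X$ be bounded below by a positive constant, $\beta^\circ\ne0$ and $\inf_i\gamma_{i+1}/\gamma_i>0$. If $\sum_i\lambda_i\gamma_i^q=\infty$ for some $q>\alpha/2$, then there is no event of positive probability on which $R(\beta_N)\to0$ in probability.
\end{enumerate}
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item Let $\gamma_i=i^{-\rho}$ with $\rho>0$ and $b_i=\lceil i^r\rceil$ with $r\ge0$. Let Assumption~\ref{ass:lp} hold with $\beta^*\neq0$. The sequence $\{\lambda_i\}$ is regularly varying with index $-h$, where $h=\alpha\rho+(\alpha-1)r$. There are three regimes:
\[
\begin{array}{ll}
 h>1: & \pr(\cE^{(n)})\to1,\text{ and Theorem~\ref{th:selection}(iv) applies};\\[2pt]
 1-\alpha\rho/2<h<1: & \pr(\cE^{(n)})\to1,\text{ and }\beta^*\text{ is selected};\\[2pt]
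 h<1-\alpha\rho/2: & \pr(\cE^{(n)})=0\text{ for every }n.
\end{array}
\]
Without batching, the middle regime is $2/(3\alpha)<\rho<1/\alpha$. With a suitable $r$, it contains any given $\rho\in(0,1/\alpha)$.

\item Part (iii) allows a constant learning rate, however small, and its condition is then $\sum\lambda_i=\infty$. So for positive covariates, growing batches at a constant learning rate either stop the clock or prevent convergence.

\item The exchange of learning-rate decay for batch growth, proposed in \cite{SKYL} and consistent with the rates of \cite{GKS}, therefore fails here. Let $2/(3\alpha)<\rho_0<1/\alpha$. Compare $\gamma_i=i^{-\rho_0}$, $b_i=1$ with $\gamma_i=\gamma$, $b_i=\lceil i^{\rho_0/(1-\rho_0)}\rceil$. Both give the $j$th observation a weight of order $j^{-\rho_0}$. Under Assumption~\ref{ass:lp}, the first schedule, entered late, selects $\beta^*$ with probability close to one. For positive covariates and $\beta^\circ\ne0$, the second falls under (iii).
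\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:stability}]
(i) We index the shifted run by $i\ge n$, with $\beta_n=\beta_0$. Apply Proposition~\ref{prop:lln} with $\delta=\sigma$, fix $x\ge1$, and set $s=\|\log\beta_0\|+C(x+1)$. For large $n$, by \eqref{eq:sigma}, outside an event of probability $C/x$ we have $\beta_i\in\cA(s)$ for all $i\in[n,T_n]$.

Take $W$ from Lemma~\ref{lem:lyapunov} for these $s$ and $q$. Let $c'$ be the smaller of the constants $c$ in that lemma and in the proposition. Let $T\le T_n$ be the first $i\ge n$ at which $\gamma_i(1+B_i)>c'$ or $\beta_i\notin\cA(s)$. By \eqref{eq:drift} and the monotonicity of $\{\gamma_i\}$,
\[
 \gamma_{i\wedge T}^q\,W(\beta_{i\wedge T})+C'\sum_{k>i}\lambda_k\gamma_k^q\;,\qquad i\ge n\;,
\]
is a nonnegative supermartingale, where $C'$ is the constant in \eqref{eq:drift}. Its initial value tends to zero as $n\to\infty$. If $T<\infty$ and $\gamma_T(1+B_T)>c'$, it reaches a fixed positive level. The maximal inequality gives $\pr(T<\infty)\le C/x+o(1)$.

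On $\{T=\infty\}$ the sequence $\gamma_N^qW(\beta_N)$ converges almost surely. By \eqref{eq:drift} and Kronecker's lemma,
\[
 \esp[\gamma_N^qW(\beta_N)\ind{T=\infty}]\le\gamma_N^q\big(W(\beta_0)+C'\Lambda_N\big)\to0\;.
\]
So the limit is zero, and $\{T=\infty\}\subset\cE^{(n)}$ up to a null set. Let $n\to\infty$ and then $x\to\infty$.

\smallskip
For (ii) and (iii), put $\mu_i=\lambda_i\gamma_i^q$. We need two observations. First, if $X_l$ is not almost surely zero, then for every $K>0$ and large $i$,
\begin{equation}\label{eq:bigjump}
 \pr\big(|Z_{i,l}|>K\gamma_i^{-1/2}\big)\ge c_Kb_i\Fb(t_i\gamma_i^{-1/2})\ge c'_K\mu_i\;.
\end{equation}
The first inequality is Lemma~\ref{lem:batch}(ii), applied given the covariates with $t=t_i\gamma_i^{-1/2}$ and a smooth $f$ between $\ind{|z|>2K}$ and $\ind{|z|>K}$. The second is Potter's bound, since $2q>\alpha$.

Second, if $E$ and $A_i$ are events with $\pr(E\setminus A_i)\to0$, then
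\begin{equation}\label{eq:weights}
 \sum_i\mu_i\mathbf 1_{A_i}=\infty\qquad\text{a.s. on }E\;.
\end{equation}
Otherwise the sum is bounded on some $E'\subset E$ of positive probability. Then $\sum\mu_i\pr(E'\cap A_i)<\infty$, although $\pr(E'\cap A_i)\to\pr(E')$ and $\sum\mu_i=\infty$.

\smallskip
(ii) Let $l\in S$. The variable $X_l$ is not almost surely zero, since otherwise $\beta^*$ would not be unique. Let
\[
 A_i=\{\beta_{i-1,l}\ge\beta_l^*/2,\ \gamma_{i-1}(1+B_{i-1})\le c_0\}\in\cF_{i-1}\;.
\]
Since $\sum\lambda_i=\infty$, Theorem~\ref{th:selection}(ii) gives $\pr(\cE\setminus A_i)\to0$. By \eqref{eq:bigjump}, \eqref{eq:weights} and the conditional Borel--Cantelli lemma, the event $A_i\cap\{|Z_{i,l}|>\gamma_i^{-1/2}\}$ occurs infinitely often, almost surely on $\cE$. On this event $\gamma_i\beta_{i,l}\ge\frac12\beta_l^*(1-\frac32\sqrt{\gamma_i})^2$ for large $i$. Hence $\pr(\cE)=0$.

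\smallskip
(iii) Put $G_i=\gamma_iB_i$. The assumptions give $-a_{i,l}\ge c_2G_{i-1}-C$ for all $l$, with $c_2>0$. So if $K$ is large, $G_{i-1}\ge K$ and $\|Z_i\|\le c_2G_{i-1}/2$, then $G_i\ge2G_{i-1}$. Since $\sup_i\esp\|Z_i\|<\infty$, Markov's inequality shows that, from a state with $G_i\ge K$, this doubling ever fails with probability at most $\sum_{k\ge0}C/(2^kK)\le1/2$. By L\'evy's zero-one law, $B_N\to\infty$ almost surely on $\{G_i\ge K\text{ infinitely often}\}$.

Suppose that $R_N\to0$ in probability on $E$. Since $R(\beta)^{1/2}\ge|\ip{\esp X}{\beta-\beta^\circ}|$, there are $0<c_3<C_3$ with $\pr(E\setminus\{c_3\le B_N\le C_3\})\to0$. Let $A_i=\{B_{i-1}\ge c_3\}$. On $A_i\cap\{G_{i-1}<K\}$ the vector $a_i$ is bounded, and the largest coordinate $\beta_{i-1,l}$ is at least $c_3/d$. For a large constant $K'$, the inequality $|Z_{i,l}|>K'\gamma_i^{-1/2}$ then forces $G_i\ge K$. By \eqref{eq:bigjump}, \eqref{eq:weights} and the conditional Borel--Cantelli lemma, $G_i\ge K$ infinitely often, almost surely on $E$. Thus $B_N\to\infty$ almost surely on $E$, which is possible only if $\pr(E)=0$.
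\end{proof}

\section{Convergence to a stable law}\label{sec:limit}

We now require regularly varying schedules.

\begin{assumption}\label{ass:rv}
The sequences $\{\gamma_i\}$ and $\{b_i\}$ are regularly varying with indices $-\rho<0$ and $r\ge0$, and $\alpha\rho+(\alpha-1)r<1$.
\end{assumption}

Define $w_N$ by $\Fb(t_N/w_N)=1/t_N$, taking the largest solution. This is the normalization of \cite{GKS}, and $w_N=t_N^{1-1/\alpha+o(1)}$. Under Assumption~\ref{ass:lp}, the submatrix $\Sigma_{SS}$ is invertible. Indeed, a vector $v$ in its kernel, extended by zero, satisfies $\pm v\in\cC$, and then \eqref{eq:sigma} gives $v=0$. Put
\begin{gather*}
 D=\operatorname{diag}\big(\sqrt{\beta^*_S}\big)\;,\qquad A=2D\Sigma_{SS}D\;,\\
 \Psi(u)=\esp\int\big(e^{\mathrm iz\ip{u}{X_S}}-1-\mathrm iz\ip{u}{X_S}\big)\,\nu(\rmd z)\;,\qquad u\in\Rset^S\;.
\end{gather*}

\begin{theorem}\label{th:limit}
Let Assumptions~\ref{ass:data}, \ref{ass:schedule}, \ref{ass:lp} and~\ref{ass:rv} hold, and let $\pr(\cE)>0$. Then, under $\pr(\cdot\mid\cE)$,
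\[
 w_N(\beta_N-\beta^*)\Rightarrow Z_\infty\;,
\]
where $Z_\infty$ vanishes outside $S$, and its restriction to $S$ is the $\alpha$-stable vector with
\[
 \esp\big[e^{\mathrm i\ip{u}{Z_{\infty,S}}}\big]=\exp\int_0^\infty\Psi\big(2De^{-sA}Du\big)\,\rmd s\;.
\]
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item The limit is the stationary law of a stable Ornstein--Uhlenbeck process, as in \cite{BMY,GKS}. It involves only the Hessian and the noise of the model restricted to $S$. The superfluous coordinates cost nothing at this order.
\item For power schedules, $\pr(\cE)>0$ holds after a large enough shift throughout the middle regime of Section~\ref{sec:stability}.
\end{enumerate}

\paragraph{Complexity comparison.}
For power schedules, the accuracy $1/w_N\approx\varepsilon$ is reached after $N\approx\varepsilon^{-\alpha/((\alpha-1)(\rho+r))}$ iterations, which use about $N^{1+r}$ observations. Near the boundary $\alpha\rho+(\alpha-1)r=1$, the exponent of $1/\varepsilon$ in the number of observations approaches $\alpha^2/(\alpha-1)$, whatever $r$ is. The exponent in the number of iterations decreases from $\alpha^2/(\alpha-1)$ at $r=0$ to $\alpha$ as $r\uparrow1/(\alpha-1)$. Batching thus saves iterations and preserves the selection, as long as some decay of the learning rate is kept.

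\begin{proof}[Proof of Theorem~\ref{th:limit}]
Write $t=t_N$ and $I=S^c$. Fix $\chi\in(1-1/\alpha,\alpha-1)$ and put
\[
 G=t^\chi\;,\qquad N_k=N-(3-k)\lceil G/\gamma_N\rceil\;,\quad k=0,1,2\;.
\]
Then $w_N/G\to0$ and $G\lambda_N/\gamma_N=Gt\Fb(t)\to0$. Since $N\lambda_N\to\infty$, it follows that $N_0/N\to1$. So $\gamma_i\sim\gamma_N$ and $b_i\sim b_N$ uniformly on $[N_0,N]$, and $\Lambda_N-\Lambda_{N_0}\to0$. The learning rates add up to $G(1+o(1))$ on each third of this window. Finally $\log G=o(\Lambda_{N_0})$, because $\Lambda_N$ grows polynomially.

By Theorem~\ref{th:selection}, for some $\delta_N\to0$ the conditions
\begin{equation}\label{eq:start}
 \|\beta_{N_0}-\beta^*\|\le\delta_N\;,\qquad\beta_{N_0}\in\cA(-\sigma\Lambda_{N_0})
\end{equation}
hold on $\cE$ outside an event of vanishing probability. Also, $\cE$ differs from an $\cF_{N_0}$-measurable event by an event of vanishing probability. By the Markov property, it is enough to prove the convergence, without conditioning, for runs started at time $N_0$ from arbitrary deterministic points that satisfy \eqref{eq:start}. Signs do not affect $\beta$, so we take $\theta_{N_0}>0$.

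\smallskip
\emph{Step 1: no macroscopic motion in the window.} Fix $\delta>0$ and stop the run when it leaves $\cA(0)\cap\{\|\beta-\beta^*\|\le\delta\}$. Take $W$ from Lemma~\ref{lem:lyapunov} with $s=0$. Since $W(\beta_{N_0})\to1$ and $\Lambda_N-\Lambda_{N_0}\to0$, summing \eqref{eq:drift} has two consequences. The probability of stopping by time $N$ outside the ball tends to zero. Moreover $\esp[\sum\gamma_iR_{i-1}]\to0$, where the sum runs up to the stopping time or $N$. By \eqref{eq:a}, \eqref{eq:step2} and Doob's inequality, uniformly up to and including that time,
\begin{equation}\label{eq:window}
 \log\beta_i=\log\beta_{N_0}-2\sum_{N_0<k\le i}\gamma_k\Sigma(\beta_{k-1}-\beta^*)+o_P(1)\;.
\end{equation}
Taking scalar products with $v\in\cC$ shows that $\beta_i\in\cA(1-\sigma\Lambda_{N_0})\subset\cA(0)$ with probability tending to one. So the run is stopped with vanishing probability. As $\delta$ is arbitrary, there are events of probability tending to one on which, uniformly in $i\in[N_0,N]$, we have $\beta_i\in\cA(1-\sigma\Lambda_{N_0})$, $\beta_i=\beta^*+o(1)$, and \eqref{eq:window} with a deterministic $o(1)$. We may also require $\theta_i>0$, since $\sum_{N_0<i\le N}\pr(\|Z_i\|>1/4)\to0$.

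\smallskip
\emph{Step 2: the coordinates outside $S$.} Let $Q=\Sigma_{II}-\Sigma_{IS}\Sigma_{SS}^{-1}\Sigma_{SI}$. We claim that there is $c>0$ such that, for large $N$ and all $\beta\in\cA(1-\sigma\Lambda_{N_0})$ in a small fixed neighbourhood of $\beta^*$,
\begin{equation}\label{eq:schur}
 |\beta_I|_1\ge1/G\quad\Longrightarrow\quad\beta_I^\top Q\beta_I\ge c|\beta_I|_1^2\;.
\end{equation}
Otherwise, along a sequence of counterexamples, $\beta_I/|\beta_I|_1\to z\ge0$ with $Qz=0$. The vector $v$ with $v_I=z$ and $v_S=-\Sigma_{SS}^{-1}\Sigma_{SI}z$ belongs to $\cC\setminus\{0\}$, and $\ip{v}{\log\beta}\ge-C\log G$. This contradicts $\beta\in\cA(1-\sigma\Lambda_{N_0})$.

We work on the events of Step 1. Apply the map $x\mapsto x_I-\Sigma_{IS}\Sigma_{SS}^{-1}x_S$ to \eqref{eq:window}. Since $\log\beta_{i,S}-\log\beta_{N_0,S}=o(1)$, we get
\[
 \log\beta_{i,I}=y_i+o(1)\;,\qquad y_i=\log\beta_{N_0,I}-2\sum_{N_0<k\le i}\gamma_kQ\beta_{k-1,I}\;.
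\]
Put $h_i=|e^{y_i}|_1=(1+o(1))|\beta_{i,I}|_1$. Then
\[
 h_i=h_{i-1}-2\gamma_i\,\beta_{i-1,I}^\top Q\beta_{i-1,I}+o(\gamma_ih_{i-1}^2)\;.
\]
Thus $h_i\le2h_{i-1}$ in all cases. If $h_{i-1}\ge2/G$, then \eqref{eq:schur} gives $1/h_i\ge1/h_{i-1}+c\gamma_i$. So $h_i$ decreases until it falls below $2/G$, and never exceeds $4/G$ afterwards. If it has not fallen below $2/G$ by time $N_1$, then $1/h_{N_1}\ge cG/2$. In both cases, for a constant $C_4$,
\begin{equation}\label{eq:off}
 \max_{N_1\le i\le N}|\beta_{i,I}|_1\le C_4/G=o(1/w_N)\;.
\end{equation}

\smallskip
\emph{Step 3: linearization on $S$.} This step and the next follow the scheme of \cite{GKS}. Let $x_i=\theta_{i,S}-\sqrt{\beta_S^*}$. Fix a small $\delta_0\le1$, and let $T$ be the first $i\ge N_1$ with $\|x_i\|>\delta_0$ or $|\beta_{i,I}|_1>C_4/G$. By Steps 1 and 2, $\pr(T\le N)\to0$. For $N_1<i\le T$, \eqref{eq:sgd} and \eqref{eq:a} give
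\begin{equation}\label{eq:linear}
 x_i=(\mathrm{Id}-\gamma_iA)x_{i-1}+\gamma_if_i+DZ_{i,S}+\eta_i\;.
\end{equation}
Here $f_i$ is $\cF_{i-1}$-measurable with $\|f_i\|\le C(\|x_{i-1}\|^2+1/G)$, and
\[
 \eta_i=x_{i-1}\odot Z_{i,S}+\theta_{i-1,S}\odot\big(a_i-\esp[a_i\mid\cF_{i-1}]\big)_S
\]
is a martingale difference. Fix $p\in(2-1/\alpha,\alpha)$ and note that $G^{-p}\le t^{1-p}$. The von Bahr--Esseen inequality within a batch gives
\[
 \esp\|Z_i\|^p\le C\gamma_it^{1-p}\;,\qquad
 \esp[\|\eta_i\|^p\mid\cF_{i-1}]\le C\gamma_it^{1-p}\big(\|x_{i-1}\|^p+G^{-p}\big)\;.
\]
If $\delta_0$ is small, the sum of the first two terms in \eqref{eq:linear} has norm at most $(1-c\gamma_i)\|x_{i-1}\|+C\gamma_i/G$. We use convexity and the inequality $\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\ip{x}{y}+C\|y\|^p$. For $m_i=\esp[\|x_i\|^p\ind{T>i}]$ they yield
\[
 m_i\le(1-c\gamma_i)m_{i-1}+C\gamma_it^{1-p}\;.
\]
Hence $m_i\le e^{-cG/2}+Ct^{1-p}\le Ct^{1-p}$ on $[N_2,N]$.

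Put $A_{N,i}=\prod_{k=i+1}^N(\mathrm{Id}-\gamma_kA)$ and solve \eqref{eq:linear} from time $N_2$. The initial term is $O(e^{-cG})$. With sums over $N_2<i\le N$, we have $\sum\gamma_i\|A_{N,i}\|\le C$ and therefore
\[
 \esp\Big\|\sum A_{N,i}\gamma_if_i\ind{T\ge i}\Big\|\le C(t^{1-p}+1/G)\;,\qquad
 \esp\Big\|\sum A_{N,i}\eta_i\ind{T\ge i}\Big\|^p\le Ct^{2-2p}\;.
\]
Since $p>2-1/\alpha>2\alpha/(\alpha+1)$, both sums are $o_P(1/w_N)$. Thus
\begin{equation}\label{eq:weighted}
 w_Nx_N=w_N\sum_{N_2<i\le N}A_{N,i}DZ_{i,S}+o_P(1)\;.
\end{equation}

\smallskip
\emph{Step 4: the weighted sum.} Let $s_i=\sum_{i<k\le N}\gamma_k$. For an integer $K\ge1$, the batches with $s_i\in(K,K+1]$ contain $O(t)$ observations, and $\|A_{N,i}\|\le e^{-cK}$ for them. Apply Lemma~\ref{lem:batch}(i) with $p=1$ and with $t/w_N$ in place of $t$. It shows that their contribution to \eqref{eq:weighted} has $L^1$ norm at most $Ce^{-cK}$. So the terms with $s_i>K$ are negligible as $K\to\infty$, uniformly in $N$.

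For $s_i\le K$ we have $A_{N,i}=e^{-s_iA}+o(1)$ and $b_i\Fb(t_i/w_N)\sim\gamma_i\to0$. Lemma~\ref{lem:batch}(ii) gives
\[
 \esp\big[e^{\mathrm i\ip{u}{w_NA_{N,i}DZ_{i,S}}}\big]=1+\gamma_i\Psi(De^{-s_iA}u)+o(\gamma_i)\;,
\]
uniformly in these $i$. By independence, the characteristic function of their sum tends to $\exp\int_0^K\Psi(De^{-sA}u)\,\rmd s$. Let $K\to\infty$. The theorem follows from \eqref{eq:off} and $\beta_{N,S}-\beta_S^*=2Dx_N+x_N^2$.
\end{proof}

\section{Flatness and sparse recovery}\label{sec:consequences}

At a point with $\theta^2=\beta\in\cP$, the Hessian of the objective $R(\theta^2)/4$ has trace $2\sum_l\esp[X_l^2]\beta_l$. We call this number the sharpness of $\beta$. The next corollary identifies the limit in Theorem~\ref{th:selection}(ii) in two cases.

\begin{corollary}\label{cor:sharp}
\begin{enumerate}[(i)]
\item Let $X=x$ be deterministic with $0<x_1<\dots<x_d$, and let $\beta^\circ\ne0$. If $p_++p_-\cos\pi\alpha\neq0$, then Assumption~\ref{ass:lp} holds. The solution $\beta^*$ is the flattest point of $\cP$ when this number is positive, and the sharpest point when it is negative. The latter occurs for some $p_\pm$ if and only if $\alpha<3/2$.
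\item For every $\alpha\in(1,2)$ and $p_+=p_-$, there is a design with $d=3$ for which Assumption~\ref{ass:lp} holds, $\cP$ is a segment of positive length, and $\beta^*$ is its unique sharpest point.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $y=\ip{x}{\beta^\circ}$. The set $\cP$ is a simplex, whose $l$th vertex has the single nonzero coordinate $y/x_l$. This vertex has sharpness $2yx_l$. Its cost is a fixed positive multiple of $(p_++p_-\cos\pi\alpha)x_l^{\alpha-1}$.

(ii) Let $X$ be uniform on $\{(x,0,1),(0,\frac12,1)\}$ and $\beta^\circ=(0,0,1)$. The endpoints of $\cP$ are $(1/x,2,0)$ and $(0,0,1)$. Their costs are proportional to $x^{\alpha-1}+2^{1-\alpha}$ and $2$, and their sharpnesses are $x+\frac12$ and $2$. By strict concavity, $(3/2)^{\alpha-1}+(1/2)^{\alpha-1}<2$. Take $x$ slightly larger than $3/2$.
\end{proof}

In (i), the ratio $x_d/x_1$ between the two sharpnesses is arbitrary. For one-sided tails with $\alpha<3/2$, replacing $\epsilon$ by $-\epsilon$ moves the limit from one extreme to the other.

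We turn to sparse recovery. Let $\mathbf X$ be an $m\times k$ matrix, $k\ge2$, whose entries are independent copies of a bounded, centered, nonconstant variable $U$. Given $\mathbf X$, consider the signed model of Example~\ref{ex:label} with $x$ uniform on the rows of $\mathbf X$, and true coefficient $\vartheta\in\Rset^k$. Thus $\beta^\circ=(\vartheta_+,\vartheta_-)$. Put
\[
 \underline\omega=\min\big\{\esp[\varpi(U)],\esp[\varpi(-U)]\big\}\;.
\]
By \eqref{eq:varpi}, $\underline\omega>0$ if $\alpha\ge3/2$, or $p_+=p_-$, or $U$ is symmetric. For every $\alpha<3/2$ it can be negative. Indeed, take $p_-=1$ and let $U$ be a centered Bernoulli variable with parameter $\eta$. Then $\esp[\varpi(U)]$ is a positive multiple of $\eta(1-\eta)^\alpha\cos\pi\alpha+(1-\eta)\eta^\alpha$, which is negative for small $\eta$.

\begin{corollary}\label{cor:sparse}
Let $\gamma_i\to0$ and $\sum\lambda_i=\infty$. There are constants $c,C$, depending only on $\alpha$, $p_\pm$ and the law of $U$, such that the following hold.
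\begin{enumerate}[(i)]
\item Let $\underline\omega>0$, $s\ge1$ and $m\ge Cs\log k$. With probability at least $1-Ce^{-cm}$ over $\mathbf X$, for every $s$-sparse $\vartheta$, Assumption~\ref{ass:lp} holds and $\beta_N^+-\beta_N^-\to\vartheta$ in probability on $\cE$.
\item Let $\underline\omega<0$ and $m\le ck$. With probability at least $1-Ce^{-ck}$ over $\mathbf X$, for every $\vartheta$, $\|\beta_N^+-\beta_N^-\|\to\infty$ almost surely on $\cE$.
\end{enumerate}
\end{corollary}

\begin{proof}
The costs are $\omega_l^\pm=m^{-1}\sum_j\varpi(\pm\mathbf X_{jl})$, and they are uniformly bounded. For $h\in\Rset^k$ put $J(h)=\sum_l\{\omega_l^+(h_l)_++\omega_l^-(h_l)_-\}$.

(i) By Hoeffding's inequality, all costs exceed $\underline\omega/2$ with the required probability. Let $\delta>0$ and $m\ge C_\delta s\log k$. By the restricted isometry property of sub-Gaussian matrices and the null space property that it implies (\cite[Theorems 9.2 and 6.13]{FR}), the following also holds with the required probability: $|h_T|_1\le\delta|h_{T^c}|_1$ for all $h\in\ker\mathbf X$ and $|T|\le s$. Take for $T$ the support of $\vartheta$. For small $\delta$ and nonzero $h\in\ker\mathbf X$,
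\[
 J(\vartheta+h)-J(\vartheta)\ge\tfrac12\underline\omega\,|h_{T^c}|_1-C|h_T|_1>0\;.
\]
Since the costs are positive, any overlap between the supports of $\beta^+$ and $\beta^-$ increases the objective. So $\beta^*=(\vartheta_+,\vartheta_-)$ is the unique solution, and Theorem~\ref{th:selection}(ii) applies.

(ii) By symmetry, assume that $\esp[\varpi(U)]=\underline\omega$. Let $\mathbf 1\in\Rset^k$ be the vector of ones and $h$ its projection on $\ker\mathbf X$. Fix $\delta>0$. If $m/k$ is small enough, then three bounds hold with the required probability. The smallest singular value of $\mathbf X^\top$ is at least $c\sqrt k$, by \cite[Theorem 4.6.1]{Ver}. We have $\|\mathbf X\mathbf 1\|\le\delta k$, because $\mathbf X\mathbf 1/\sqrt k$ has $m$ independent sub-Gaussian coordinates. Finally $J(\mathbf 1)\le k\underline\omega/2$, by Hoeffding's inequality. Then $\|\mathbf 1-h\|\le C\delta\sqrt k$, and
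\[
 J(h)\le k\underline\omega/2+C\delta k<0
\]
for small $\delta$. So $(h_+,h_-)$ is a recession direction of $\cP$ with negative cost, and $B_N\to\infty$ on $\cE$ by Theorem~\ref{th:selection}(iii).

If the $l$th column of $\mathbf X$ is zero, then $\beta^\pm_{N,l}$ are constant. Otherwise $\omega_l^++\omega_l^->0$, and Theorem~\ref{th:selection}(i) gives $\beta_{N,l}^+\beta_{N,l}^-\to0$ on $\cE$. Hence $\min(\beta_{N,l}^+,\beta_{N,l}^-)$ is bounded for every $l$, and $\|\beta_N^+-\beta_N^-\|\to\infty$.
\end{proof}

\appendix
\section{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Write $\zeta_j=\epsilon_jx_j/t$.

(i) Split $\zeta=\zeta'+\zeta''$ according to whether $|\epsilon_j|\le t$ or not, and center both parts. Karamata's theorem and the von Bahr--Esseen inequality give $\esp\|\zeta'\|^2\le C\mu$ and $\esp\|\zeta''\|^p\le C\mu$. Moreover $\|\zeta\|^2\wedge\|\zeta\|^p\le4(\|\zeta'\|^2+\|\zeta''\|^p)$.

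(ii) Let $g(s,y)=f(s+y)-f(s)-\ip{\nabla f(s)}{y}$ and $s_j=\zeta_1+\dots+\zeta_j$. Since the $\zeta_j$ are independent and centered,
\[
 \esp[f(\zeta)]-f(0)=\sum_j\esp[g(s_{j-1},\zeta_j)]\;.
\]
We have $|g(s,y)-g(0,y)|\le C(\|s\|\wedge1)(\|y\|^2\wedge\|y\|)$. By (i), $\esp[\|s_{j-1}\|\wedge1]\le C\sqrt\mu$ and $\esp[\|\zeta_j\|^2\wedge\|\zeta_j\|]\le C\Fb(t)$. So replacing every $s_{j-1}$ by zero costs $O(\mu^{3/2})$.

The functions $z\mapsto g(0,zx_j)$ are uniformly Lipschitz and bounded by $C(z^2\wedge|z|)$. The measures $\pr(\epsilon/t\in\cdot)/\Fb(t)$ converge vaguely to $\nu$. Hence the integrals of these functions over $\{\delta\le|z|\le1/\delta\}$ converge uniformly. By Karamata's theorem, the rest is uniformly small when $\delta$ is small and $t$ is large.

(iii) Note that $\mu\le Kt\Fb(t)\le Ct^{-(\alpha-1)/2}$. We may assume that $\bar x=\max_j|x_j|>0$. Fix a small $\eta>0$. By Assumption~\ref{ass:data}, the density of $\zeta_j$ on $\{|y|>\eta\}$ is at most $C\Fb(t\eta/K)/\eta\le C_\eta\Fb(t)$. Conditioning on the other summands and summing over $j$,
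\[
 \pr\big(|1+\zeta|\le\delta,\ \max_j|\zeta_j|>\eta\big)\le C_\eta\mu\delta\;.
\]
We bound $P=\pr(|1+\zeta|\le\delta,\ \max_j|\zeta_j|\le\eta)$ in three ways. On this event $|\zeta|\ge1/2$. By (i), the sum $\sum_j\zeta_j\ind{|\zeta_j|\le\eta}$ has mean and variance $O(\mu)$, and its centered summands are bounded by $2\eta$. Bennett's inequality at level $1/4$ gives $P\le C_\eta\mu^{1/(8\eta)}$. Next, $\zeta$ has a density bounded by $Ct/\bar x$, so $P\le C\delta t/\bar x$. Finally, $P\le2\esp|\zeta|\le C\bar x$. Multiplying the three bounds,
\[
 P^3\le C_\eta\,\mu^{1/(8\eta)}\,t\,\delta\le C\mu^3\delta\;,
\]
provided that $(1/(8\eta)-3)(\alpha-1)/2\ge1$. This proves the first claim.

For the second claim, write $\log|1+z|=f_1(z)+f_2(z)$. Here $f_1$ is $\log|1+z|$ multiplied by a smooth cutoff, which vanishes near $-1$ and near infinity and equals one on $\{|z|\le1/\delta,\ |1+z|\ge\delta\}$. By (i) and the first claim, $\mu^{-1}\esp|f_2(\zeta)|$ tends to zero with $\delta$, uniformly for large $t$. So does $\sup_{|x|\le K}\int|f_2(xz)|\,\nu(\rmd z)$. Apply (ii) to $f_1$, let $\delta\to0$, and use \eqref{eq:varpi-int}.
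\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(i) Otherwise there are $\beta^{(k)}\in\cA(s)$ with $|\beta^{(k)}|_1\to\infty$ and $\beta^{(k)}/|\beta^{(k)}|_1\to v$, where $v\ge0$, $v\ne0$ and $\Sigma v=0$. Then $v\in\cC$, and $\beta^{(k)}_l\to\infty$ whenever $v_l>0$. So $\ip{v}{\log\beta^{(k)}}\to\infty$, a contradiction.

For (ii) and (iii), consider $\beta^{(k)}\in\cA(s_k)$, where $s_k$ is bounded above and $R(\beta^{(k)})\to0$. By (i) the sequence is bounded. Along a subsequence it converges to some $\bar\beta\in\cP$. Then $v=\bar\beta-\beta^*\in\cC$, and
\[
 s_k\|v\|\ge\ip{v}{\log\beta^{(k)}}=O(1)+\sum_{l:\bar\beta_l=0}\beta_l^*\log(1/\beta^{(k)}_l)\;.
\]
The last sum is eventually nonnegative, and it tends to infinity if $\bar\beta_l=0$ for some $l\in S$. So $\bar\beta_S>0$, which proves (ii). If $s_k\to-\infty$, the inequality forces $v=0$, which proves (iii).
\end{proof}

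\begin{proof}[Proof of Lemma~\ref{lem:lyapunov}]
Let $B^*=|\beta^*|_1$. Choose $q'$ and $p\in(1,\alpha)$ with $q<q'<p/2$, and set $\kappa=q'/L$. With $c_1,L_0$ from Lemma~\ref{lem:geometry}(i), take $L>\max(1,L_0,B^*)$ so large that
\[
 c_1L\ge\max\big(1,2R(0)^{1/2}\big)\;,\qquad\kappa(L-B^*)\ge q\;,\qquad 2\kappa B^*\frac{p}{p-2q'}\le\frac14\;.
\]
The lower bound on $W$ follows from \eqref{eq:Vlower}.

The function $F(y)=V_L(e^y)$ has gradient $\tau\beta-\beta^*$, where $\beta=e^y$ and $\tau=1\wedge(L/|\beta|_1)$. This gradient is bounded and Lipschitz in $y$. Hence, for all $\beta>0$ and $\|z\|\le1/2$,
\begin{equation}\label{eq:taylor}
 \frac{W(\beta\odot(1+z)^2)}{W(\beta)}\le1+2\kappa\ip{\tau\beta-\beta^*}{z}+C\|z\|^2\;.
\end{equation}

\emph{The gradient step.} Let $\beta=\beta_{i-1}\in\cA(s)$ and $R=R(\beta)$. By the Cauchy--Schwarz inequality,
\[
 \ip{\tau\beta-\beta^*}{\Sigma(\beta-\beta^*)}\ge\tau R-(1-\tau)\big(R(0)R\big)^{1/2}\;.
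\]
If $\tau<1$, then $\tau R^{1/2}\ge c_1L$. So in all cases the right-hand side is at least $\tau R/2$, and $\tau R\ge R\wedge1$. Take $z=a_i$ in \eqref{eq:taylor} and use \eqref{eq:a}:
\[
 \esp[W(\widetilde\beta_i)\mid\cF_{i-1}]\le\big(1-\kappa\gamma_i\tau R+C\gamma_i^2R\big)W(\beta)\;.
\]
Since $\gamma_i/\tau\le\gamma_{i-1}(1+B_{i-1})\le c$, the factor is at most $1-\frac\kappa2\gamma_i(R\wedge1)$ when $c\le c_0$ is small.

\emph{The noise step.} For every $h\in\Rset^d$,
\[
 F(y+h)-F(y)\le L\max_l(h_l)_++B^*\max_l(h_l)_-\;.
\]
So, for any $z$ with no coordinate equal to $-1$, the ratio in \eqref{eq:taylor} is at most
\[
 (1+\|z\|)^{2q'}\max_l(|1+z_l|\wedge1)^{-2\kappa B^*}\le(1+\|z\|)^p+\max_l(|1+z_l|\wedge1)^{-1/4}\;,
\]
by Young's inequality. Combining this with \eqref{eq:taylor}, the ratio is at most
\[
 1+2\kappa\ip{\tau\beta-\beta^*}{z}+C\big(\|z\|^2\wedge\|z\|^p\big)+\sum_l|1+z_l|^{-1/4}\ind{|1+z_l|\le\tfrac12}
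\]
for all $\beta>0$ and all such $z$. Apply this at $\widetilde\beta_i$ with $z=Z_i'$, which is centered given $\mathcal G_i$. By \eqref{eq:step1}, $\esp[W(\beta_i)\mid\mathcal G_i]\le(1+C\lambda_i)W(\widetilde\beta_i)$.

The two steps together give
\[
 \esp[W(\beta_i)\mid\cF_{i-1}]\le\Big\{1-\frac\kappa2\gamma_i(R_{i-1}\wedge1)+C\lambda_i\Big\}W(\beta_{i-1})\;.
\]
Let $\eta$ be as in Lemma~\ref{lem:geometry}(ii). If $R_{i-1}\le\eta$, then $W(\beta_{i-1})$ is bounded by a constant. If $R_{i-1}>\eta$, then $C\lambda_i\le\frac\kappa4\gamma_i(R_{i-1}\wedge1)$ for large $i$, because $\lambda_i/\gamma_i\to0$. In both cases \eqref{eq:drift} follows.
\end{proof}

\end{document}
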